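# A Short Convergence Proof for Asynchronous Policy Iteration with Single-sided Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Singh and Gullapalli's theorem that asynchronous single-sided policy iteration converges from any initial policy and any non-overestimating initial value function. The proof simplifies the original in two ways: 1) It never divides the sequence of updates into blocks or examines how evaluations and improvements are interleaved. 2) It obtains the optimality of the policies from the inequality that bounds the values, with no separate result about nearly optimal value functions. Both savings come from following the one-step look-ahead value of the current policy, on which policy improvement is itself a single-sided update. Passing to the limit in the two kinds of update reduces the theorem to one chain of inequalities.

**Keywords:** Markov Decision Problems, Asynchronous Policy Iteration, Monotone Convergence.

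## 1 Introduction

Dynamic programming methods for Markovian decision processes (MDPs) are built from two operations, evaluating a policy and improving it (Bellman [1], Howard [5]). The modified policy iteration algorithms of Puterman and Shin [6] alternate these operations in sweeps over all states. Williams and Baird [10] allowed them to be performed one state and one action at a time, in any order. They proved convergence provided that no initial value exceeds its one-step look-ahead under the initial policy.

Singh and Gullapalli [8], hereafter S&G, made the evaluation step *single-sided*, so that it cannot lower a value. They showed that it then suffices for the initial values not to exceed the optimal ones. Their proof, the only one we know of for this theorem, cuts the sequence of updates into finite blocks and compares each block with a sweep of asynchronous value iteration. Shorter arguments based on monotone convergence are known for related algorithms, notably those of Bertsekas and Tsitsiklis [3, Proposition 2.5] and of Tian, Young and Sutton [9, Theorem 1]. These assume the stronger initial condition of Williams and Baird. In this paper we prove the full S&G theorem by applying monotone convergence to the values and to their look-aheads together, which removes all reasoning about the order of the updates. Section 4 compares the arguments and identifies the ideas we have borrowed.

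## 2 Markovian Decision Processes

Let $X$ and $A$ be finite sets of states and actions, and let $0 \le \gamma < 1$ be the discount factor. Taking action $a$ in state $x$ earns expected payoff $R^a(x)$ and leads to state $y$ with probability $P^a(x,y)$. The value $V^\pi(x)$ of a policy $\pi : X \to A$ is its expected sum of discounted payoffs from $x$. We write $V^*(x) = \max_\pi V^\pi(x)$ and call $\pi$ *optimal* if $V^\pi = V^*$. Inequalities between functions are understood pointwise.

For $V : X \to \mathbb{R}$, the one-step look-ahead is

$$Q^V(x,a) = R^a(x) + \gamma \sum_{y \in X} P^a(x,y) V(y).$$

It is continuous in $V$. Since $P^a(x,\cdot)$ is a probability distribution, for every constant $\delta$,

$$V \ge V' - \delta \quad \text{implies} \quad Q^V \ge Q^{V'} - \gamma\delta. \tag{1}$$

The case $\delta = 0$ says that $Q^V$ is monotone in $V$.

The only result we assume is the textbook characterization of optimality (e.g., Ross [7]), which S&G also take as given. The function $V^*$ satisfies the Bellman equation

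$$V^*(x) = \max_{a \in A} Q^{V^*}(x,a), \tag{2}$$

and a policy that attains this maximum in every state is optimal.

## 3 Asynchronous Policy Iteration

The algorithm maintains a value function $V_k$ and a policy $\pi_k$. Our analysis also uses the look-ahead value of the current policy,

$$q_k(x) = Q^{V_k}(x, \pi_k(x)).$$

### 3.1 The Update Operators

There are two kinds of operator. Each changes at most one entry of $(V_k, \pi_k)$.

1. The *single-sided evaluation* operator $T_x$ raises the value of $x$ to its look-ahead if the latter is larger:

$$V_{k+1}(x) = \max\big(V_k(x),\ q_k(x)\big). \tag{3}$$

2. The *single-action improvement* operator $L_x^a$ sets $\pi_{k+1}(x) = a$ if $Q^{V_k}(x,a) > q_k(x)$, and otherwise does nothing. Because $V_{k+1} = V_k$, its only effect on $q_k$ is

$$q_{k+1}(x) = \max\big(q_k(x),\ Q^{V_k}(x,a)\big). \tag{4}$$

Thus improvement is a single-sided update of $q_k$, just as evaluation is a single-sided update of $V_k$.

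### 3.2 The Single-sided Algorithm (ASPI)

Asynchronous single-sided policy iteration (ASPI) starts from a pair $(V_0, \pi_0)$ and computes

$$(V_{k+1}, \pi_{k+1}) = U_k(V_k, \pi_k), \qquad k = 0, 1, 2, \ldots,$$

where each $U_k$ may be any of the operators $T_x$ or $L_x^a$.

### 3.3 Convergence Results

We first show that $V_k$ and $q_k$ are monotone and bounded. The assertions about $V_k$ are also the starting point of S&G's analysis.

**Lemma 1:** For every $k$, $V_{k+1} \ge V_k$ and $q_{k+1} \ge q_k$.

**Proof:** An evaluation does not lower $V_k$, by (3). It keeps the policy fixed, so by (1) it does not lower $q_k$ either. An improvement keeps $V_k$ fixed and does not lower $q_k$, by (4).
Q.E.D.

**Lemma 2:** If $V_0 \le V^*$, then for every $k$ we have $V_k \le V^*$ and

$$q_k(x) \ \le\ Q^{V^*}(x, \pi_k(x)) \ \le\ V^*(x) \qquad \text{for all } x \in X. \tag{5}$$

**Proof:** By (1) and (2), $V_k \le V^*$ implies (5). Values change only through (3), so these two bounds give $V_{k+1} \le V^*$. The lemma follows by induction.
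Q.E.D.

**Theorem 1** (S&G [8])**:** Let $V_0 \le V^*$ and let $\pi_0$ be any policy. Suppose that ASPI applies

*A*1) every operator $T_x$ infinitely often, and

*A*2) every operator $L_x^a$ infinitely often.

Then $V_k \to V^*$, and $\pi_k$ is optimal for all sufficiently large $k$.

**Proof:** The complete proof is in Appendix A. In outline, the lemmas give limits $V$ and $q$. In the limit, (3) yields $V \ge q$ and (4) yields $q(x) \ge Q^V(x,a)$. Discounting then forces $V = q = V^*$, and (5) squeezes the policies to optimality.

**Corollary 1:** Let $T$ be a sweep through all the operators $T_x$, let $L$ be a sweep through all the operators $L_x^a$, and let $m \ge 1$. If $V_0 \le V^*$, then the conclusions of Theorem 1 hold for the iteration $U_k = T^m L$.

**Proof:** Its iterates form a subsequence of an ASPI run that satisfies *A*1 and *A*2.
Q.E.D.

S&G phrase the conclusion of Theorem 1 as convergence to $(V^*, \pi^*)$. When the optimal policy $\pi^*$ is unique, this is exactly the statement above. When there are several, it has to mean that $\pi_k$ eventually stays among them, as we have stated, because the policies need not settle on any one.

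**Example:** Let $X = A = \{1,2\}$ and $\gamma = 1/2$. Let all payoffs be zero, and let action $a$ always lead to state $a$. Then $V^* = 0$ and $Q^V(x,a) = V(a)/2$. Start from the values $(-c, -2c)$ with $c > 0$, and apply the six operators cyclically in the order

$$L_1^1,\ L_2^1,\ T_2,\ L_1^2,\ L_2^2,\ T_1.$$

The first three select action 1 in both states and raise $V(2)$ to $-c/2$. The last three select action 2 in both states and raise $V(1)$ to $-c/4$. The cycle then repeats with $c/4$ in place of $c$. All hypotheses of Theorem 1 hold, yet the policy changes infinitely often.

## 4 Discussion

The proof given here is simpler than its predecessors in two ways:

1. It uses *A*1 and *A*2 separately, each for one passage to the limit. S&G instead construct blocks in which, state by state, all the improvements are followed by an evaluation. Showing that such a block contracts the error takes two families of operator sequences, a comparison with a composite operator, and an extension of a result on asynchronous value iteration from [2]. The shorter proofs for related algorithms also keep track of the schedule. Bertsekas and Tsitsiklis [3] pair an improvement over all actions with a later evaluation of the same state. Tian, Young and Sutton [9] merge the two operations into one update, and their proof divides time into epochs and iterates a bound across them. Our proof has no blocks, pairings or epochs, and uses no fixed-point theorem.

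2. It gets the statement about policies directly from (5), which was already needed to bound the values. S&G appeal to a further result, that a policy greedy for a nearly optimal value function is optimal. Applying that result takes additional care, since an ASPI policy $\pi_k$ need not be greedy for $V_k$. Inequality (5) holds whether or not it is.

The individual ingredients have precedents. Taking a monotone limit of the values and then identifying it is the method of [3] and [9], and the comparison with one fixed optimal action in each state appears in [9]. Monotonicity of the look-ahead is implicit in the induction in [3]. Eshwar et al. [4] use it explicitly for a form of policy iteration with fully greedy improvements. Our contribution is to write the two ASPI operators as the parallel updates (3) and (4), and to observe that their limits alone yield both conclusions of the theorem.

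## A. Proof of Theorem 1

By Lemmas 1 and 2, the sequences $V_k$ and $q_k$ increase to limits $V \le V^*$ and $q \le V^*$. Put $\delta = \max_{y \in X} \big(V^*(y) - V(y)\big) \ge 0$.

Fix a state $x$, and let $a$ attain the maximum in (2). Then

$$V(x) \ \ge\ q(x) \ \ge\ Q^V(x,a) \ \ge\ V^*(x) - \gamma\delta. \tag{6}$$

The first inequality follows by letting $k \to \infty$ in (3) along the infinitely many $k$ with $U_k = T_x$. The second follows by letting $k \to \infty$ in (4) along the infinitely many $k$ with $U_k = L_x^a$. The third is (1) applied to $V \ge V^* - \delta$, since $Q^{V^*}(x,a) = V^*(x)$.

Because (6) holds for every $x$, we have $\delta \le \gamma\delta$, and so $\delta = 0$. Hence $V = V^*$, and (6) gives $q = V^*$ as well.

By (5), it follows that $Q^{V^*}(x, \pi_k(x)) \to V^*(x)$ for each $x$. This sequence takes at most $|A|$ values, so it equals $V^*(x)$ from some point on. Since $X$ is finite, for all sufficiently large $k$ the policy $\pi_k$ attains the maximum in (2) in every state, and is therefore optimal.
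Q.E.D.

## References

[1] R.E. Bellman. *Dynamic Programming.* Princeton University Press, 1957.

[2] D.P. Bertsekas and J.N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice-Hall, 1989.

[3] D.P. Bertsekas and J.N. Tsitsiklis. *Neuro-Dynamic Programming*, Section 2.2.3. Athena Scientific, 1996.

[4] S.R. Eshwar, G. Thoppe, A. Barua, A. Gopalan, and G. Dalal. Monotone and conservative policy iteration beyond the tabular case. arXiv:2506.07134, 2025.

[5] R. Howard. *Dynamic Programming and Markov Processes.* MIT Press, 1960.

[6] M.L. Puterman and M.C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11), 1978.

[7] S. Ross. *Introduction to Stochastic Dynamic Programming.* Academic Press, 1983.

[8] S.P. Singh and V. Gullapalli. Asynchronous modified policy iteration with single-sided updates. Manuscript, December 1993.

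[9] T. Tian, K. Young, and R.S. Sutton. Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *Advances in Neural Information Processing Systems 35*, 2022. arXiv:2207.01613.

[10] R.J. Williams and L.C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University, 1993.
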